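# The Exact High-Resolution Loss of Zero-Delay Dithered Scalar Quantization for Vector Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay coding of a controllable vector Gaussian autoregressive (AR) source under mean squared error (MSE). Schemes that pass Kalman innovations through dithered scalar quantizers exceed the nonanticipative rate distortion function (NRDF) by at most $\frac12\log_2(\pi e/6)\approx0.2546$ bit per quantizer. We ask how many quantizers are needed, and whether extra quantizers and a nonlinear filter can recover this loss. Let $q$ be the rank of the driving noise. We show that $q$ quantizers per step suffice at every distortion, whatever the state dimension. We then show that the resulting loss $\frac q2\log_2(\pi e/6)$ is optimal as the distortion tends to zero, among codes that apply independently dithered uniform quantizers to prescribed linear functionals of the source. This holds with any oversampling, additive feedback, entropy coding with memory and nonlinear decoding. The converse rests on a new entropy inequality, which also gives a sharp inequality for random sections of the cube.

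## I. Introduction

Real-time systems must reproduce each source sample before the next one arrives. The NRDF [2] bounds the required rate from below. A standard way to approach it is to realize its optimal test channel and replace each Gaussian noise in that channel by a subtractively dithered uniform scalar quantizer [3], [4].

Stavrou, Østergaard, Charalambous and Derpich [1] did this with a Kalman filter for a $p$-dimensional AR(1) source. Their space-filling loss is $\frac p2\log_2(\pi e/6)$ bits, and they treat higher orders by enlarging the state. In [5]–[7], $p$ is replaced by the rank of the optimal test channel, which is found by solving a semidefinite program. Logarithmic gaps are available from lattices [8] and from channel simulation [9], at the price of giving up scalar quantization.

Two features of [1] motivate this paper. First, state augmentation adds dimensions without adding noise, so it is not clear that they should need quantizers. Second, as [1] observes, the Kalman filter ceases to be the optimal estimator once the quantizers are inserted. With $m$ redundant quantizers, nonlinear decoding can reduce the MSE from order $1/m$ to order $1/m^2$ [10], [11], while joint entropy coding removes the redundancy from the rate. We therefore ask:

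*How many dithered quantizers does the source need, and can additional ones, optimally decoded, recover part of the space-filling loss?*

For controllable sources, we prove that an optimal test channel has rank at most $q$, the rank of the driving noise (Theorem 1). We prove a converse for an arbitrary fixed bank of independently dithered quantizers (Theorem 2). Together they show that the smallest loss of such codes at distortion $D$ is $\frac q2\log_2(\pi e/6)-O(D)$ (Theorem 3).

*Notation.* Rates are in nats unless stated otherwise. Relative entropy is $\mathbb D$, the operator norm is $\|\cdot\|$, and $B^+$ is the pseudoinverse of $B$. We write $\mathbf x^n=(\mathbf x_0,\dots,\mathbf x_n)$ and
$$\sigma=\tfrac12\ln\tfrac{\pi e}{6},\qquad \kappa=\tfrac12\ln\tfrac\pi3=0.023058\ldots,\qquad \psi(\omega)=\max(2.1\omega-1.1,\,0).$$

## II. Problem Statement

The source is
$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf w_t,\qquad A\in\mathbb R^{p\times p},\quad B\in\mathbb R^{p\times q}.\tag{1}$$
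The $\mathbf w_t$ are i.i.d. $N(0,I)$ and independent of $\mathbf x_0\sim N(0,\Sigma_0)$, where $\Sigma_0\succ0$. Without loss of generality $\operatorname{rank}B=q$. Throughout, $(A,B)$ is controllable. The matrix $A$ may be unstable.

**Definition 1 (Dithered scalar code).** At time $t$ the encoder runs $m_t<\infty$ quantizers in sequence. The $j$th outputs the integer $\mathbf z_{t,j}$ nearest to
$$f_{t,j}^{\mathsf T}\mathbf x^t+\mathbf b_{t,j}+\mathbf r_{t,j}.$$
The numbers $m_t$ and vectors $f_{t,j}$ are deterministic. The offset $\mathbf b_{t,j}$ is any function of the earlier outputs and dithers. The dithers $\mathbf r_{t,j}$ are i.i.d. uniform on $[-\frac12,\frac12]$ and independent of the source. The reproduction $\mathbf y_t$ is any function of $(\mathbf z^t,\mathbf r^t)$.

Step sizes are absorbed into $f_{t,j}$. The class contains the innovations encoder of [1], as well as linear prefiltering, noise shaping and redundant expansions. Its optimal rate is
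$$R_{\rm sq}(D)=\inf\ \limsup_{n\to\infty}\frac{H(\mathbf z^n|\mathbf r^n)}{n+1}\quad\text{s.t.}\quad\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb E|\mathbf x_t-\mathbf y_t|^2\le D .$$
No prefix coding of the indices beats this entropy, even with unlimited memory. Conditional Shannon coding attains it within one bit per step.

## III. Preliminaries

**NRDF.** Let $R^{\rm na}_{0,n}(D)$ be the infimum of $I(\mathbf x^n;\mathbf y^n)/(n+1)$ over channels $\prod_t\mathbf P(dy_t|y^{t-1},x^t)$ with average MSE at most $D$. Set $R^{\rm na}(D)=\lim_nR^{\rm na}_{0,n}(D)$.

**Additive model.** Subtract the dither and the offset from each output up to time $n$, and stack the results. By the basic property of dither [3], applied to one quantizer after another, we get
$$Y=FX+U.\tag{2}$$
Here $X=\mathbf x^n$, the matrix $F$ is deterministic, and $U$ is uniform on $[-\frac12,\frac12]^m$ and independent of $X$. The likelihood of $(\mathbf z^n,\mathbf r^n)$ given $X=x$ is the indicator of $\|Y-Fx\|_\infty\le\frac12$. Hence $Y$ is a sufficient statistic, and $H(\mathbf z^n|\mathbf r^n)=I(X;Y)$.

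**Conditional non-Gaussianity.** With $\Sigma=\mathbb E\operatorname{Cov}(X|Y)$, define
$$\mathcal N(X|Y)=\tfrac12\ln\det(2\pi e\Sigma)-h(X|Y)=\mathbb E\,\mathbb D\big(\mathbf P_{X|Y}\,\big\|\,N(\mathbb E[X|Y],\Sigma)\big).$$

We use three known results.

- **(F1)** Marginals of log-concave functions are log-concave [14].
- **(F2)** Let $u_j$ be unit vectors and $\omega_j\ge0$, with $\sum_j\omega_ju_ju_j^{\mathsf T}\preceq I$. Then every random vector $Z$ satisfies $\sum_j\omega_j\mathbb D(u_j^{\mathsf T}Z\|N(0,1))\le\mathbb D(Z\|N(0,I))$. This is the entropic Brascamp–Lieb inequality [15]. The case $\preceq I$ follows from the case $=I$ by adding vectors.
- **(F3)** Let $\mathbb E|X|^2<\infty$ and $Z_\tau=\sqrt\tau X+N$, with $N$ standard Gaussian and independent of $(X,W)$. Then $\frac d{d\tau}I(X;Z_\tau|W)=\frac12\operatorname{tr}\mathbb E\operatorname{Cov}(X|W,Z_\tau)$ [16].

## IV. A Feedback Realization Scheme with at Most $q$ Channels

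Put $\Pi(P)=APA^{\mathsf T}+BB^{\mathsf T}$ and $\phi(P)=\frac12\ln\big(\det\Pi(P)/\det P\big)$. The following characterization is due to Tanaka et al. [17] when $BB^{\mathsf T}\succ0$; see also [6]. We include a proof that covers singular noise.

**Lemma 1 (Single-letter form).** For every $D>0$,
$$R^{\rm na}(D)=\min\{\phi(P):\ 0\prec P\preceq\Pi(P),\ \operatorname{tr}P\le D\}.\tag{3}$$

**Theorem 1 (Number of active channels).** For every $D>0$, problem (3) has a minimizer with $\operatorname{rank}(\Pi(P)-P)\le q$.

*Proof.* See Appendix A for both statements.

Given a feasible $P$, write $\Pi=\Pi(P)$ and $P^{-1}-\Pi^{-1}=C^{\mathsf T}C$, where $C$ has $k=\operatorname{rank}(\Pi-P)$ rows. Describe $\mathbf x_0$ once, at finite rate, with error covariance at most $P$. For $t\ge1$ let
$$\mathbf y_t=A\mathbf y_{t-1}+PC^{\mathsf T}\big(C(\mathbf x_t-A\mathbf y_{t-1})+\mathbf v_t\big),\tag{4}$$
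where $\mathbf v_t$ is independent centered noise with covariance $I_k$. Since $I-PC^{\mathsf T}C=P\Pi^{-1}$, induction bounds the error covariance at every step by $P\Pi^{-1}P+PC^{\mathsf T}CP=P$.

The information carried in step $t$ is at most
$$\tfrac12\ln\det\big(2\pi e(I+C\Pi C^{\mathsf T})\big)-h(\mathbf v_t).\tag{5}$$
For Gaussian $\mathbf v_t$ this equals $\phi(P)$. For $k$ dithered quantizers of step $\sqrt{12}$ it equals $\phi(P)+k\sigma$.

## V. Bounds on the Rate of Dithered Scalar Codes

### A. A single bank of quantizers

**Theorem 2 (Converse for a bank).** Let $X\sim N(0,\Pi)$ in $\mathbb R^d$, with $\Pi\succ0$. Let $Y$ be given by (2), for any $m$ and any $F\in\mathbb R^{m\times d}$. With $\Sigma=\mathbb E\operatorname{Cov}(X|Y)$,
$$I(X;Y)\ \ge\ \frac12\ln\frac{\det\Pi}{\det\Sigma}+d\sigma-\frac27\operatorname{tr}(\Pi^{-1}\Sigma).\tag{6}$$

Letting the prior become flat gives a geometric statement.

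**Corollary 1 (Sections of the cube).** Let $U$ be uniform in $Q=[-\frac12,\frac12]^m$, let $E$ be a $d$-dimensional subspace, and let $K=Q\cap(U+E)$. Let $\operatorname{Cov}K$ be the covariance, as an operator on $E$, of the uniform law on $K$. Then
$$\mathbb E\ln\operatorname{vol}_dK\le\tfrac12\ln\det(12\,\mathbb E\operatorname{Cov}K).$$
Equality holds if and only if $E$ is a coordinate subspace.

*Proof.* See Appendices B and C for both statements.

### B. Autoregressive sources

**Theorem 3 (Exact high-resolution loss).** For the controllable source (1), let $\beta=(1+\|A\|)^2\|B^+\|^2$. For every $D>0$,
$$q\sigma-\beta D\ \le\ R_{\rm sq}(D)-R^{\rm na}(D)\ \le\ q\sigma.\tag{7}$$
The upper bound is met by (4) with at most $q$ quantizers per step after initialization. In particular, the gap tends to $\frac q2\log_2(\pi e/6)$ bits as $D\to0$.

*Proof.* See Appendix D.

**Corollary 2 (Zero-delay rate).** With shared dither, the optimal rate of zero-delay prefix codes for (1) satisfies, in bits,
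$$R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+\frac q2\log_2\frac{\pi e}6+1 .$$

*Proof.* Apply Shannon coding, conditioned on the dither, to the code of Theorem 3. ∎

The augmentation of an AR($s$) source in [1] has state dimension $sp$ and noise rank $q$. If the augmented pair is controllable, its space-filling loss is therefore at most $q\sigma$ for every $s$, with distortion measured on the augmented state.

**Remark 1 (Relations to existing results).**

1. The bounds in [5]–[7] depend on the rank of the optimal test channel. Theorem 1 bounds that rank in advance for the source coding problem. In rational inattention, the signal dimension is known to be at most the number of tracked variables [18], which here is $p$. We know of no earlier bound by the noise rank.
2. The matrix entropy power inequality of Zamir and Feder [12] gives $\mathbb E\ln\operatorname{vol}_dK\le0$. This settles linear decoding at high resolution. Corollary 1 strengthens it, because $12\,\mathbb E\operatorname{Cov}K\preceq I$.
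3. Goyal [13] analyzed parallel dithered quantizers of a scalar, where the cells are intervals. For $d\ge2$, an individual cell can have a smaller normalized second moment than a cube, so Corollary 1 cannot be proved cell by cell.

**Example 1.** Take $A=\begin{bmatrix}-1.3&0.4\\-0.3&0\end{bmatrix}$, as in [1], so that $\|A\|<1.4$. For $B=I$, the gap in (7) lies between $0.509-8.4D$ and $0.510$ bits. Thus the space-filling term of [1] is asymptotically unimprovable within Definition 1. For $B=(1,0)^{\mathsf T}$, one quantizer suffices at every $D$, and the gap lies between $0.254-8.4D$ and $0.255$ bits.

## VI. Conclusions and Future Directions

For a controllable Gauss–Markov source, the space-filling loss of dithered scalar codes is governed by the rank of the noise. At high resolution, a Kalman filter with at most $q$ quantizers is asymptotically optimal among these codes.

We have not determined $R_{\rm sq}(D)$ at moderate distortion. Our converse also does not cover correlated dithers, or directions and step sizes that adapt to the quantizer outputs.

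## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $\Gamma=\sum_{i<p}A^iBB^{\mathsf T}(A^i)^{\mathsf T}$, which is positive definite by controllability.

For small $\varepsilon>0$, the matrix $P=\sum_{i\ge0}\varepsilon^{i+1}A^iBB^{\mathsf T}(A^i)^{\mathsf T}$ satisfies $P=\varepsilon\Pi(P)$. It is therefore strictly feasible in (3). Every feasible $P$ satisfies $P\succeq e^{-2\phi(P)}\Pi(P)$, and iterating gives $P\succeq e^{-2p\phi(P)}\Gamma$. So the feasible sublevel sets of $\phi$ are compact, and the minimum is attained.

**Proof of Lemma 1.** The scheme (4) with Gaussian noise shows that $\limsup_nR^{\rm na}_{0,n}(D)$ is at most this minimum.

For the converse, take admissible channels with $I(\mathbf x^n;\mathbf y^n)=O(n)$. Set
$$P_t=\mathbb E\operatorname{Cov}(\mathbf x_t|\mathbf y^t),\quad \Pi_0=\Sigma_0,\quad\Pi_{t+1}=\Pi(P_t),\quad \rho_t=\tfrac12\ln\frac{\det\Pi_t}{\det P_t}.$$
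Then $P_t\preceq\Pi_t$. Data processing gives $\mathcal N(\mathbf x_{t+1}|\mathbf y^t)\le\mathcal N(\mathbf x_t|\mathbf y^t)$, and $\mathbf x_0$ is Gaussian. Hence
$$I(\mathbf x^n;\mathbf y^n)\ge\sum_{t\le n}I(\mathbf x_t;\mathbf y_t|\mathbf y^{t-1})\ge\sum_{t\le n}\rho_t=\sum_{t<n}\phi(P_t)+\tfrac12\ln\frac{\det\Sigma_0}{\det P_n}.$$

The function $\phi$ is convex when $BB^{\mathsf T}\succ0$ [17], and hence in general by taking limits. Since $\operatorname{tr}P_n\le(n+1)D$, the right side is at least $n\phi(\bar P)-O(\ln n)$, where $\bar P=\frac1n\sum_{t<n}P_t$.

As above, $P_t\succeq e^{-2(\rho_t+\dots+\rho_{t-p+1})}\Gamma$ for $t\ge p$. By Jensen's inequality, $\bar P$ stays uniformly positive definite. Also $\bar P\preceq\Pi(\bar P)+\Sigma_0/n$ and $\operatorname{tr}\bar P\le(1+1/n)D$. Every limit point of $\bar P$ is thus feasible, which proves the converse. ∎

**Proof of Theorem 1.** Fix $\eta>0$ and minimize $2\phi(P)+\eta\operatorname{tr}P$ over the feasible set of (3). By strict feasibility, there are multipliers $\theta\ge\eta$ and $\Lambda\succeq0$ such that, with $\Pi=\Pi(P)$,
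$$A^{\mathsf T}\Pi^{-1}A-P^{-1}+\theta I+\Lambda-A^{\mathsf T}\Lambda A=0,\qquad\Lambda(\Pi-P)=0.\tag{8}$$

Let $z\in\operatorname{range}(\Pi-P)$, so that $\Lambda z=0$. Suppose that $v=\Pi^{-1}z$ satisfies $B^{\mathsf T}v=0$, and put $u=PA^{\mathsf T}v$. Then $Au=\Pi v=z$, and
$$u^{\mathsf T}A^{\mathsf T}\Pi^{-1}Au=z^{\mathsf T}v=u^{\mathsf T}P^{-1}u .$$
Evaluating the quadratic form in (8) at $u$ leaves $\theta|u|^2+u^{\mathsf T}\Lambda u=0$. Therefore $u=0$ and $z=0$.

Thus $B^{\mathsf T}\Pi^{-1}$ is injective on $\operatorname{range}(\Pi-P)$, which has dimension at most $q$. Let $\eta\to0$ along a subsequence on which $P$ converges. The limit minimizes (3), and rank cannot increase in the limit. ∎

## Appendix B: Scalar Estimates

### A. One quantizer with log-concave side information

Let $(S,W)$ have a log-concave joint density, with $S$ real, and let $f$ be the density of $S$ given $W$. For $a<b$, let $M(a,b)=\int_a^bf$, and let $\bar s(a,b)$ be the mean of $f$ conditioned on $[a,b]$. Integrands are taken to be zero where $M=0$.

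Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $(S,W)$. Observing $S+\ell U$ confines $S$ to an interval $[a,a+\ell]$, where $a$ has conditional density $M(a,a+\ell)/\ell$. The posterior, rescaled to $[0,1]$, is the log-concave density
$$g(u)=\ell f(a+\ell u)/M(a,a+\ell).$$
Let $g_0,g_1$ be its endpoint values and $\mu$ its mean. Write $\mathbb E_\ell$ for the average over $(W,a)$, and define
$$\chi(\ell)=\mathbb E_\ell[g_0g_1]=\mathbb E\int\frac{\ell f(a)f(a+\ell)}{M(a,a+\ell)}\,da,\qquad c(\ell)=\mathbb E_\ell[g_0\mu+g_1(1-\mu)].$$
Finally, set
$$c=c(1),\qquad\hat c=\int_0^12L\,c(L)\,dL,$$
$$I(L)=I(S;S+LU|W),\qquad\omega=12\,\mathbb E\operatorname{Var}(S|W,S+U).$$

**Lemma 2 (Identities).**
$$c(L)=\frac1L\int_0^L\chi(\ell)\,d\ell,\qquad\hat c=\int_0^12(1-\ell)\chi(\ell)\,d\ell,\tag{9}$$
$$\omega=\int_0^16\ell(1-\ell)\,\mathbb E_\ell[4\mu(1-\mu)g_0g_1]\,d\ell,\tag{10}$$
$$\int_0^12L\,I(L)\,dL-I(1)=\hat c/2.\tag{11}$$

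*Proof.* We have $\partial_a\bar s=f(a)(\bar s-a)/M$ and $\partial_b\bar s=f(b)(b-\bar s)/M$. By definition,
$$Lc(L)=\mathbb E\!\int\! f(a)\,[\bar s(a,a+L)-a]\,da+\mathbb E\!\int\! f(b)\,[b-\bar s(b-L,b)]\,db.$$
Write each bracket as the integral of its derivative in the moving endpoint. The sum becomes
$$\mathbb E\iint_{0<b-a<L}\frac{(b-a)f(a)f(b)}{M(a,b)}\,da\,db=\int_0^L\chi .$$
This proves (9).

Next, $\mathcal V(a,b)=\int_a^b(s-\bar s)^2f(s)\,ds$ satisfies $\partial_b\mathcal V=f(b)(b-\bar s)^2$. Using the formula for $\partial_a\bar s$ again,
$$\mathcal V(t,t+1)=\iint_{t<a<b<t+1}\frac{2f(a)f(b)(b-\bar s)(\bar s-a)}{M(a,b)}\,da\,db .$$
Substituting in $\omega=12\,\mathbb E\int\mathcal V(t,t+1)\,dt$ gives (10).

Finally, $LI(L)=-\mathbb E\int(M\ln M)(a,a+L)\,da$. Use $\partial_b(M\ln M)=f(b)(1+\ln M)$ and $\int f(b)\ln M(-\infty,b)\,db=-1$ to get
$$LI(L)=\int_0^L\mathbb E\int f(b)\ln\frac{M(-\infty,b)}{M(b-s,b)}\,db\,ds=\int_0^L\!\!\int_s^\infty\frac{\chi(\ell)}\ell\,d\ell\,ds.$$
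So $I(L)=\int_0^\infty\chi(\ell)/\max(L,\ell)\,d\ell$. The left side of (11) is then $\int_0^1(1-\ell)\chi(\ell)\,d\ell$. ∎

**Lemma 3.** $c-10.5(\hat c-c)\le\psi(\omega)$.

*Proof.* By (9), the left side is
$$T=\int_0^1(21\ell-9.5)\chi(\ell)\,d\ell .$$

*Step 1: a pointwise bound.* Let $\tilde g(u)\propto e^{2yu}$ be the density on $[0,1]$ with mean $\mu$. By log-concavity, $\{g>\tilde g\}$ is an interval. If it contained an endpoint, $g-\tilde g$ would change sign only once, and the means would differ. Hence $g_0\le\tilde g_0$ and $g_1\le\tilde g_1$.

Direct calculation gives
$$\tilde g_0\mu+\tilde g_1(1-\mu)=1,\qquad\tilde g_0\tilde g_1=\frac{y^2}{\sinh^2y},\qquad|2\mu-1|=\Big|\coth y-\frac1y\Big|\le\frac{|y|}3 .$$
Thus $g_0g_1\le1$. Moreover, when $g_0g_1>0$,
$$\frac\mu{g_1}+\frac{1-\mu}{g_0}\ge\frac{\sinh^2y}{y^2}\ge1+\frac{y^2}3\ge4-12\mu(1-\mu).$$
Multiplying by $g_0g_1$ and averaging gives $\mathbb E_\ell[12\mu(1-\mu)g_0g_1]\ge4\chi(\ell)-c(\ell)$. By (9) and (10), $\omega\ge\int_0^1(1-\ell)(9\ell-1)\chi(\ell)\,d\ell$. Therefore
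$$2.1\omega-T\ge\int_0^1(7.4-18.9\ell^2)\chi(\ell)\,d\ell.\tag{12}$$

*Step 2: regularity.* Let $\pi$ be the joint density of $(S,W)$, and put
$$\rho(\ell)=\mathbb E_\ell\sqrt{g_0g_1}=\iint\sqrt{\pi(s,w)\pi(s+\ell,w)}\,ds\,dw .$$
By (F1), $\rho$ is log-concave, and $\rho(0)=1$. Jensen's inequality and $g_0g_1\le1$ give $\rho^2\le\chi\le\rho$.

The weights in $T$ and in (12) vanish at $\ell_0=19/42$ and $\ell_1=\sqrt{74/189}=0.6257\ldots$, respectively. Put $\lambda_i=-\ell_i^{-1}\ln\rho(\ell_i)$. Then $0\le\lambda_0\le\lambda_1\le\infty$, and
$$\chi(\ell)\ge e^{-2\lambda_i\ell}\quad(0<\ell\le\ell_i),\qquad\chi(\ell)\le e^{-\lambda_i\ell}\quad(\ell\ge\ell_i).\tag{13}$$
We also use Hoeffding's lemma. A probability law on $[\ell_1,1]$ with mean $\bar\ell$ satisfies $\mathbb Ee^{-\lambda\ell}\le e^{-\lambda\bar\ell+0.0176\lambda^2}$, since $(1-\ell_1)^2/8<0.0176$.

*Step 3: the case $\lambda_1\le0.9$.* The positive part of the weight in (12) has mass $\alpha=3.0869\ldots$ and mean $3\ell_1/8<0.235$. Its negative part has mass $\alpha-1.1$ and mean greater than $0.88$. By (13), Jensen's inequality and Hoeffding's lemma,
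$$2.1\omega-T\ge\alpha e^{-0.47\lambda_1}-(\alpha-1.1)e^{-0.86\lambda_1}.$$
The right side first increases and then decreases in $\lambda_1$. It equals $1.1$ at $0$ and exceeds $1.105$ at $0.9$. Hence $T\le2.1\omega-1.1$.

*Step 4: the case $\lambda_1>0.9$.* We show that $T\le0$. This is clear from (13) if $\lambda_0=\infty$, so assume $\lambda_0<\infty$.

The integrals of $21\ell-9.5$ over $[0,\ell_0]$, $[\ell_0,\ell_1]$ and $[\ell_1,1]$ are at most $-2.148$, $0.316$ and $2.834$. The normalized weight has mean $\ell_0/3$ on the first interval and mean greater than $0.845$ on the last.

Apply (13) with $i=0$ on the first two intervals and $i=1$ on the last. On the last, $e^{2\lambda_0\ell_0/3-\lambda_1\ell}\le e^{-0.9(\ell-2\ell_0/3)}$, and $2\ell_0/3<0.302$. Jensen's inequality and Hoeffding's lemma now give
$$e^{2\lambda_0\ell_0/3}\,T\le-2.148+0.316+2.834\,e^{-0.9(0.543)+0.0176(0.81)}<-0.06 .\qquad∎$$

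### B. A triangular variable with arbitrary side information

**Lemma 4.** Let $V$ have density $1-|v|$ on $[-1,1]$. Let $W$ be any random element with $\mathbb E\operatorname{Var}(V|W)=\omega/6>0$. Then $\omega\,\mathcal N(V|W)\ge\kappa\psi(\omega)$.

*Proof.* Put $\epsilon=1-\omega$. We may assume $0\le\epsilon\le10/21$, since otherwise $\psi(\omega)=0$. As $h(V)=\frac12$,
$$\mathcal N(V|W)=\kappa+\tfrac12\ln\omega+I(V;W).$$
Since $\psi(\omega)=\omega-1.1\epsilon$ and $1.1\kappa>1/40$, it suffices to show
$$I(V;W)\ge\zeta(\epsilon):=-\tfrac12\ln(1-\epsilon)-\frac\epsilon{40(1-\epsilon)}.\tag{14}$$

For $\theta\ge0$ let
$$m_n=\mathbb E[V^{2n}e^{-\theta V^2}]=\sum_{k\ge0}\frac{(-\theta)^k}{k!\,(n+k+1)(2n+2k+1)}.$$
Suppose that $s$ satisfies
$$m_{n+1}\le(2n+1)\,s\,m_n\quad\text{for all }n\ge0.\tag{15}$$
Comparing power series gives $\mathbb Ee^{\lambda V-\theta V^2}\le m_0e^{s\lambda^2/2}$ for all $\lambda$. Apply the Donsker–Varadhan inequality, conditionally on $W$, to the test function $v\mapsto v\,\mathbb E[V|W]/s-\theta v^2$. Since $\mathbb E(\mathbb E[V|W])^2=\epsilon/6$, we obtain
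$$I(V;W)\ge\frac\epsilon{12s}-\frac\theta6-\ln m_0.\tag{16}$$

The ratio $m_{n+1}/m_n$ decreases in $\theta$. So $m_{n+1}/((2n+1)m_n)$ is at most $\frac{n+1}{(n+2)(2n+3)}$, which is at most $2/15$ for $n\ge1$ and at most $3/28$ for $n\ge2$. Hence (15) holds in each row of the table below. The last row also uses $m_2<0.0251$. Decimal values of $m_0$ and $m_1$ are rounded to five places.

| $\theta$ | $m_0$ | $m_1$ | $s$ | lower bound from (16) | range of $\epsilon$ |
|---|---|---|---|---|---|
| $0$ | $1$ | $1/6$ | $1/6$ | $0.5\epsilon$ | $[0,\,0.09]$ |
| $1/2$ | $0.92431$ | $0.13737$ | $0.1487$ | $0.560\epsilon-0.0047$ | $[0.09,\,0.2]$ |
| $1$ | $0.86153$ | $0.11470$ | $2/15$ | $0.625\epsilon-0.0177$ | $[0.2,\,1/3]$ |
| $2$ | $0.76396$ | $0.08291$ | $0.1086$ | $0.767\epsilon-0.0641$ | $[1/3,\,10/21]$ |

At $\epsilon=0,\ 0.09,\ 0.2,\ 1/3,\ 10/21$, the function $\zeta$ is at most $0,\ 0.0447,\ 0.1054,\ 0.1903,\ 0.3006$. Each line is therefore at least $\zeta$ at both ends of its range. Since $\zeta$ is convex on $[0,0.9]$, (14) follows. ∎

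## Appendix C: Proofs of Theorem 2 and Corollary 1

After a linear change of variables, $\Pi=I$. Discard the zero rows of $F$ and call the others $f_j^{\mathsf T}$. Put
$$\omega_j=12f_j^{\mathsf T}\Sigma f_j,\qquad u_j=\frac{\Sigma^{1/2}f_j}{|\Sigma^{1/2}f_j|},\qquad\Delta=d-\sum_j\psi(\omega_j).$$
Because $F\Sigma F^{\mathsf T}=\mathbb E\operatorname{Cov}(U|Y)\preceq I/12$, we have $0<\omega_j\le1$ and
$$\sum_j\omega_ju_ju_j^{\mathsf T}=12\,\Sigma^{1/2}F^{\mathsf T}F\Sigma^{1/2}\preceq I.\tag{17}$$
In particular $\Delta\ge d-\sum_j\omega_j\ge0$. We prove
$$\mathcal N(X|Y)\ge d\sigma+\Big(\frac3{130}-\kappa\Big)\Delta-\frac27\operatorname{tr}\Sigma.\tag{18}$$
This implies (6), since $3/130=0.023076\ldots>\kappa$.

The proof splits $\mathcal N(X|Y)$ into two terms. Compared with the cubic grid, redundancy can lower one of them by at most $\kappa\Delta$, and it raises the other by at least $3\Delta/130$.

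**Step 1: two copies.** Let $\tilde Y=FX+\tilde U$ be a second pass through the bank with fresh noise. Let $Z_\tau=\sqrt\tau X+N$, with $N$ an independent standard Gaussian vector. Put $G=I(X;\tilde Y,Z_1|Y)$.

Let $(X',U',Y')$ be an independent copy of $(X,U,Y)$, and let $\bar X=(X+X')/2$. The chain rule gives
$$2h(X|Y)=h(X-X'|Y,Y')+h(\bar X\,|\,X-X',Y,Y').$$
Given $X-X'$, the vector $\bar X$ is $N(0,I/2)$, and $(Y,Y')$ amounts to two independent passes of $\bar X$ through the bank. Given $Z_1$, the vector $X$ is also Gaussian with covariance $I/2$. So the last term equals $h(X|Y,\tilde Y,Z_1)=h(X|Y)-G$. Consequently
$$\mathcal N(X|Y)=\mathcal N(X-X'|Y,Y')+G-\tfrac d2\ln2.\tag{19}$$

**Step 2: the difference.** Condition on $(Y,Y')$ and center $(2\Sigma)^{-1/2}(X-X')$. Apply (F2) to this vector, using (17), and average. This gives
$$\mathcal N(X-X'|Y,Y')\ge\sum_j\omega_j\,\mathcal N\big(f_j^{\mathsf T}(X-X')\,\big|\,Y,Y'\big).$$
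Up to sign and a known shift, $f_j^{\mathsf T}(X-X')$ is $U_j-U_j'$. That variable is triangular, with mean conditional variance $\omega_j/6$. By Lemma 4,
$$\mathcal N(X-X'|Y,Y')\ge\kappa(d-\Delta).\tag{20}$$

**Step 3: revealing the second pass.** We reveal coordinates at random, as in the area theorem of coding theory [19]. Let the set $J$ contain each index independently with probability $\tau$. Put
$$\mathcal H(\tau)=\mathbb E_J\,h(X|Y,\tilde Y_J,Z_\tau),\qquad\gamma_\tau=\mathbb E\operatorname{tr}\operatorname{Cov}(X|J,Y,\tilde Y_J,Z_\tau)\le\operatorname{tr}\Sigma .$$
Then $G=\mathcal H(0)-\mathcal H(1)$.

For fixed $J$ and $j$, apply Appendix B to
$$S=f_j^{\mathsf T}X,\qquad W=\big((Y_i)_{i\ne j},\ \tilde Y_{J\setminus\{j\}},\ Z_\tau\big).$$
This pair has a log-concave density by (F1). Denote its quantities $c,\hat c$ by $c_j,\hat c_j$. They do not depend on whether $j\in J$. Its quantity $\omega$ is at most $\omega_j$, because $(W,Y_j)$ contains $Y$. Set
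$$C_\tau=\sum_j\mathbb E_J\,c_j,\qquad E_\tau=\sum_j\mathbb E_J(\hat c_j-c_j).$$
Since $\psi$ is nondecreasing, Lemma 3 gives
$$C_\tau-10.5E_\tau\le d-\Delta.\tag{21}$$

Given $U_j-\tilde U_j$, the average $(U_j+\tilde U_j)/2$ is uniform on a centered interval of length $L=1-|U_j-\tilde U_j|$. This length has density $2L$ on $[0,1]$. So $(Y_j,\tilde Y_j)$ acts as one quantizer with a known, independent step $L$. By (11), $I(X;\tilde Y_j|W,Y_j)=\hat c_j/2$. Differentiating the finite sum that defines $\mathcal H$, and using (F3), we get
$$-2\mathcal H'(\tau)=C_\tau+E_\tau+\gamma_\tau.\tag{22}$$

**Step 4: a conservation law.** Given all the observations at level $\tau$, the posterior density $\pi$ of $X$ is proportional to $\exp(-\frac{1+\tau}2|x|^2+\sqrt\tau Z_\tau^{\mathsf T}x)$ on an intersection of slabs, one for each $j$. Their bounding hyperplanes are almost surely distinct.

Let $\hat x$ be the posterior mean, and apply the divergence theorem to $(x-\hat x)\pi(x)$. The volume integral is $d-(1+\tau)\operatorname{tr}\operatorname{Cov}(\pi)$. The two faces of slab $j$ contribute $g_0\mu+g_1(1-\mu)$, where $g$ is the rescaled posterior density of $f_j^{\mathsf T}X$. This contribution has mean $c_j$ if $j\notin J$, and mean $\hat c_j$ if $j\in J$. Averaging gives
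$$C_\tau+\tau E_\tau=d-(1+\tau)\gamma_\tau.\tag{23}$$

**Step 5: conclusion.** By (21) and (23), $(10.5+\tau)E_\tau\ge\Delta-(1+\tau)\gamma_\tau$. By (22) and (23),
$$-2\mathcal H'(\tau)=d+(1-\tau)E_\tau-\tau\gamma_\tau\ \ge\ d+\frac{1-\tau}{10.5+\tau}\,\Delta-\Big(\tau+\frac{1-\tau^2}{10.5}\Big)\operatorname{tr}\Sigma .$$
Jensen's inequality gives $\int_0^1\frac{1-\tau}{10.5+\tau}\,d\tau\ge\frac{1/2}{10.5+1/3}=\frac3{65}$. Integrating over $\tau$,
$$G\ge\frac d2+\frac3{130}\Delta-\frac{71}{252}\operatorname{tr}\Sigma .$$
Insert this and (20) into (19). Since $\frac12+\kappa-\frac12\ln2=\sigma$ and $\frac{71}{252}<\frac27$, we obtain (18). ∎

**Proof of Corollary 1.** Let the columns of $F$ be an orthonormal basis of $E$, and take $X\sim N(0,t^2I)$. The set of $x$ consistent with $Y$ is congruent to $K$. Its centroid estimates $X$ with error covariance $\Sigma_\infty=\mathbb E\operatorname{Cov}K$. Hence $\Sigma\preceq\Sigma_\infty$ and $\Delta\ge\Delta_\infty$, where $\Delta_\infty$ is formed from $\Sigma_\infty$ in place of $\Sigma$. Since $12\Sigma_\infty\preceq I$, we have $\Delta_\infty\ge0$.

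On the consistent set, the logarithm of the prior density varies by at most $\sqrt m(|X|+\sqrt m)/t^2$. Thus $h(X|Y)\to\mathbb E\ln\operatorname{vol}_dK$ as $t\to\infty$. Applying (18) to $X/t$ and passing to the limit gives
$$\tfrac12\ln\det(12\Sigma_\infty)-\mathbb E\ln\operatorname{vol}_dK\ge\Big(\frac3{130}-\kappa\Big)\Delta_\infty\ge0.$$

Equality forces $\Delta_\infty=0$. Since $\psi(\omega)<\omega$ on $(0,1)$, every nonzero row then has $12f_j^{\mathsf T}\Sigma_\infty f_j=1$, and there are exactly $d$ such rows. So $E$ is a coordinate subspace. Conversely, for a coordinate subspace, $K$ is a unit cube and equality holds. ∎

## Appendix D: Proof of Theorem 3

The upper bound follows from Lemma 1, Theorem 1 and (5).

For the lower bound, note that $\mathbf x^n$ is a nondegenerate Gaussian vector on a subspace $\mathcal S_n\subseteq\mathbb R^{(n+1)p}$ of dimension $d=p+nq$. Let $\Pi_{(n)}$ be its covariance in orthonormal coordinates on $\mathcal S_n$. The quadratic form of $\Pi_{(n)}^{-1}$ is
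$$x_0^{\mathsf T}\Sigma_0^{-1}x_0+\sum_{t<n}|B^+(x_{t+1}-Ax_t)|^2\ \le\ x_0^{\mathsf T}\Sigma_0^{-1}x_0+\beta|x^n|^2.\tag{24}$$

Put $\delta=(n+1)D/d$. Add to $\mathbf x^n$ independent Gaussian noise with covariance $\delta I$ on $\mathcal S_n$. This channel is nonanticipative, because the noise is independent of the source, and its average MSE is $D$. By (24),
$$(n+1)R^{\rm na}_{0,n}(D)\le\tfrac12\ln\det\Big(I+\frac{\Pi_{(n)}}\delta\Big)\le\tfrac12\ln\det\frac{\Pi_{(n)}}\delta+\frac\delta2\big(\operatorname{tr}\Sigma_0^{-1}+\beta d\big).\tag{25}$$

Now take a dithered scalar code that meets the distortion constraint, and fix $D'>D$. Represent its first $n+1$ steps by (2), restricted to $\mathcal S_n$. For large $n$, sufficiency of $Y$ gives $\operatorname{tr}\Sigma\le(n+1)D'$. The arithmetic–geometric mean inequality then gives $\det\Sigma\le(\delta D'/D)^d$. By (24) and $\mathbb E\operatorname{Cov}(\mathbf x_0|Y)\preceq\Sigma_0$,
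$$\operatorname{tr}(\Pi_{(n)}^{-1}\Sigma)\le p+\beta(n+1)D'.$$
Theorem 2 therefore yields
$$H(\mathbf z^n|\mathbf r^n)\ge\tfrac12\ln\det\frac{\Pi_{(n)}}\delta-\frac d2\ln\frac{D'}D+d\sigma-\frac27\big(p+\beta(n+1)D'\big).$$
Combine this with (25), divide by $n+1$, and let $n\to\infty$ and then $D'\downarrow D$. The rate of the code is at least $R^{\rm na}(D)+q\sigma-\frac{11}{14}\beta D$, which proves (7). ∎
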